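\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MID}{\mathrm{MID}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Polynomial Growth of the Worst-Case Marginal Incentive to Deviate in Bidder-Optimal Core-Selecting Auctions with XOR Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard core-selecting payment rules choose bidder-optimal prices, in order to limit what a buyer can gain by misreporting. Abhishek and Hajek proposed a further requirement: a winner's price should not rise faster than her bid. We show that if a buyer may submit two mutually exclusive bids, then every bidder-optimal rule misses this requirement by an unbounded factor. For every such rule, deterministic or randomized, there is an auction with $w$ winners in which some winner's expected price rises $\Omega(w^{1/5})$ times as fast as her bid. A randomized bidder-optimal rule keeps the rate at most $w-1$, so the best worst-case rate among randomized rules is $w^{\Theta(1)}$. We also show that, with such bids, any core-selecting rule that meets the requirement sometimes charges a total premium over the Vickrey prices that is $\Omega(w/\log w)$ times the least premium in the core. This is tight up to the logarithm. The lower bounds assume neither continuity nor symmetry of the rule.
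\end{abstract}

\section{Introduction} \label{sec:intro}
When items are complements, Vickrey prices can be so low that losing buyers have offered more than the winners pay \cite{AM06}. Core-selecting auctions avoid this by charging a \emph{premium} over the Vickrey prices. A winner's premium is also the most she can gain by misreporting. Day and Milgrom \cite{DM08} therefore identify optimal incentives with \emph{bidder-optimal} prices, at which no price can be lowered without leaving the core. The minimum revenue rules \cite{DR07}, the quadratic rule used in spectrum auctions \cite{DC12}, the reference rules of \cite{EK10}, and the leximin rule \cite{Cheng23} are all bidder-optimal.

To collect her whole premium a buyer must know the other bids. Erdil and Klemperer \cite{EK10} argued that small deviations, which carry little risk, deserve more attention. Following them, Abhishek and Hajek \cite{AH12} studied the \emph{marginal incentive to deviate} (MID), the rate at which a winner's price rises with her own bid. The MID is zero for Vickrey prices and one for pay-as-bid prices, and they proposed that a reasonable rule should have MID at most one. Working with single-minded buyers, they conjectured this bound for the quadratic rule and proved it for the central buyer of a star network. They also showed that with $w$ winners every core-selecting rule has worst-case MID at least $1-1/w$. They asked for an extension to general combinatorial auctions and to other payment rules.

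To our knowledge, $1-1/w$ is still the best published lower bound that applies to all bidder-optimal rules. Later work has mostly concerned the sign of the MID. The quadratic rule can lower a price when a bid rises \cite{BWS18}. For single-minded buyers, this is avoided by some other minimum revenue rules \cite{MT19}, and by the quadratic rule itself in restricted markets \cite{Fritsch22}. Sensitivities of several rules in a two-item market are computed in \cite{BS21}. Lamy \cite{Lamy10} proved an impossibility result for the whole bidder-optimal class, but for a different property, revenue monotonicity. Lipschitz continuous approximate core selections are constructed for other games in \cite{KY24}. Polynomial lower bounds on the Hamming sensitivity of approximation algorithms appear in \cite{FY24}; such bounds concern the whole output, whereas the MID concerns only the effect of a buyer's bid on her own price.

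This paper shows that in general combinatorial auctions the criteria of Day--Milgrom and Abhishek--Hajek cannot be reconciled, even up to a constant factor in the MID. We prove the following.
\begin{enumerate}
\item
Every bidder-optimal core-selecting rule, deterministic or randomized, has worst-case MID $\Omega(w^{1/5})$. This holds already for auctions of size polynomial in $w$, in which each winner submits at most two mutually exclusive (XOR) bids and each loser submits one. For rules that are bidder-optimal only up to a relative error $\delta\le 1/2$, the bound is $\Omega(\min\{w^{1/5},1/\delta\})$.
\item
Suppose that, on auctions of the same kind, a core-selecting rule has MID at most $L\ge1$ and total premium at most $\Lambda\ge1$ times the least in the core. Then $\Lambda L^2=\Omega(w/\log w)$.
\item
For arbitrary XOR bids, a randomized bidder-optimal rule has MID at most $w-1$, and a deterministic rule achieves $L=1$ and $\Lambda=w$. For single-minded buyers, a bidder-optimal rule has MID at most $1-1/w$. Thus the first result needs the second bid.
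\end{enumerate}
The first result is the main one. It covers the quadratic rule and its minimum revenue variant, but it does not decide the conjecture of \cite{AH12} in its original single-minded form.

The proof uses a market in which every bidder-optimal price vector is close to a member of a family with only $d\approx w^{2/5}$ parameters. Each winner can reveal one bit by raising her bid by about $1/\sqrt d$. To keep the MID small, a rule would have to offset the effect of a constant fraction of these bits, and $d$ parameters are too few for that. The construction is suggested by the classical fact that badly complemented subspaces of $\ell_\infty^n$ admit no good Lipschitz retraction (see \cite{BL00}). We cannot apply that fact, since a bound on the MID leaves each price free to depend arbitrarily on the other bids.

Section \ref{sec:model} sets up the model. Section \ref{sec:market} constructs the market and proves the two lower bounds. Section \ref{sec:upper} gives the upper bounds, and Section \ref{sec:conclusions} lists what remains open.

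\section{Model and Preliminaries} \label{sec:model}
We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$, and $x(S)=\sum_{j\in S}x_j$. The indicator vector of $S$ is $\one_S$, and $\|\cdot\|$ is the Euclidean norm.

In an \emph{auction}, each buyer submits finitely many bids, each consisting of a bundle of items and an amount. A buyer with one bid is \emph{single-minded}. An \emph{allocation} $Y$ accepts at most one bid from each buyer, and the accepted bundles must be disjoint. Let $C(Y)$ be the set of buyers with an accepted bid, and let $b_i(Y)$ be the amount accepted from buyer $i$, or zero if there is none. An allocation is \emph{efficient} if it maximizes $\sum_i b_i(Y)$. We consider only auctions with a unique efficient allocation, so tie breaking plays no role. Let $W$ be its set of winners, $w=|W|$, and let $b_i$ be its accepted amounts.

A price vector $p\in\R^W$ is in the \emph{core} if $p_i\le b_i$ for all $i\in W$ and, for every allocation $Y$,
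\begin{equation} \label{eq:core}
p(W\setminus C(Y))\ \ge\ \sum_{i\in C(Y)}\bigl(b_i(Y)-b_i\bigr).
\end{equation}
Put $f(Y)=\sum_i b_i-\sum_i b_i(Y)\ge0$. In terms of the discounts $\pi_i=b_i-p_i$, the core is
\begin{equation} \label{eq:Pi}
\Pi=\{\pi\ge0:\ \pi(W\setminus C(Y))\le f(Y)\ \text{for all } Y\}.
\end{equation}
The Vickrey price $v_i=b_i-\min\{f(Y):i\notin C(Y)\}$ is the least core price of winner $i$. It does not depend on her winning bid. The \emph{total premium} of $p$ is
\[
\Gamma(p)=\sum_{i\in W}(p_i-v_i).
\]
The minimum revenue core is the set of core vectors minimizing $\Gamma$. A core vector $p$ is \emph{bidder-optimal} if no other core vector $p'$ satisfies $p'\le p$.

A \emph{rule} chooses the efficient allocation and draws $p$ from a probability distribution on the core. The distribution may depend on the auction in any way. A rule is \emph{$\delta$-optimal} if, in every auction, the expected $\ell_1$ distance from $p$ to the set of bidder-optimal vectors is at most $\delta\,\E\Gamma(p)$. Bidder-optimal rules are $0$-optimal. For $\Lambda\ge1$, a rule is \emph{$\Lambda$-minimal} if, in every auction, $\E\Gamma(p)$ is at most $\Lambda$ times the minimum of $\Gamma$ over the core.

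Suppose winner $i$ raises her winning bid by $t>0$, and all other bids, including her own losing bids, stay fixed. The efficient allocation is unchanged. Let $p$ and $p'$ be the prices before and after. The worst-case MID of a rule is
\[
\MID_w=\sup\frac{\E p_i'-\E p_i}{t},
\]
where the supremum is over all such changes in auctions with $w$ winners.

\section{Add-On Market Setting} \label{sec:market}
Both lower bounds use a market in which each winner bids for a base license, with or without an add-on.

\subsection{The market and its core} \label{sec:construction}
Fix $0<\rho\le1/4$ and unit vectors $\phi_1,\dots,\phi_n\in\R^d$ with $|\ip{\phi_j}{\phi_k}|\le\rho$ for $j\ne k$. For $j\neq k$, put
\[
u_{kj}=\rho-\ip{\phi_j}{\phi_k}\in[0,2\rho].
\]
Write $\phi(\mu)=\sum_j\mu_j\phi_j$ and $\phi(S)=\phi(\one_S)$. The other parameters of the market are $c,\eta>0$ and $\alpha\in\R^n$. The bids also involve two large constants $K$ and $H$, chosen below.

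We describe sets of items by saying which pairs \emph{conflict}, that is, intersect. Any pattern of conflicts can be realized by giving each set a private item and each conflicting pair a common item (cf.\ \cite{Fritsch22}).

There are pairwise disjoint sets $A_j$ and $B_j$ for $0\le j\le n$. Buyer $j\in[n]$ bids $H$ for $A_j$ and $H+3+\theta_j$ for $A_j\cup B_j$, where $\theta_j\in[-2,1]$ is variable. Buyer $0$ bids $H$ for $A_0$ and $H+c$ for $A_0\cup B_0$. The other buyers are single-minded and are called \emph{rivals}. They form $n+2$ teams. Rivals in different teams conflict, and the only other conflicts are those listed here.
\begin{itemize}
\item
Team $0$ has one rival, who conflicts with $A_0$ and bids $c$.
\item
Team $k\in[n]$ has a rival who conflicts with $A_k$ and bids $\beta_k=K-\alpha_k-\sum_{j\ne k}u_{kj}$. For each $j\in[n]\setminus\{k\}$, it also has a rival who conflicts with $A_k$ and $B_j$ and bids $3+u_{kj}$.
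\item
All rivals in team $n+1$ conflict with $B_0$. For each $j\in[n]$, one of them conflicts with $A_j$ and bids $K-\eta/2-2\eta(n-1)$. For each pair $j<k$ in $[n]$ there are three more, who conflict with one another. The first conflicts with $A_j$ and bids $2\eta$. The second conflicts with $A_k$ and bids $2\eta$. The third conflicts with both and bids $4\eta-\eta\ip{\phi_j}{\phi_k}$.
\end{itemize}
Let $K$ be the least integer with $K>2\eta n$ and $\beta_k\ge4$ for all $k$. Let $H$ be one plus the sum of all rival bids. Neither depends on $\theta$. There are $O(n^2)$ buyers and $O(n^4)$ items.

Dropping any of the buyers $0,\dots,n$ loses more than all the rivals bid. If none is dropped, no rival can be accepted. Hence the unique efficient allocation gives $A_j\cup B_j$ to buyer $j$ for every $j$.

For $k\in[n]$, define
\begin{equation} \label{eq:V}
V_k=\alpha_k+\sum_{j\in[n]\setminus\{k\}}\min\{\theta_j,u_{kj}\}.
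\end{equation}
Let $X$ be the set of $x\in\R^n$ such that $x\le V$ and
\begin{equation} \label{eq:X}
x(S)\le c+\tfrac\eta2\|\phi(S)\|^2\quad\text{for all }S\subseteq[n].
\end{equation}

\begin{lemma} \label{lem:core}
Write $p_j=K-x_j$ for $j\in[n]$. Then $p$ is in the core if and only if $p\le b$, $p_0\ge c$, and $x\in X$.
\end{lemma}
\begin{proof}
First note that
\begin{equation} \label{eq:floor}
K-V_k=\beta_k+\sum_{j\ne k}(u_{kj}-\theta_j)^+\ge4,
\end{equation}
so the stated conditions make all prices positive. Consider an allocation, and let $S$ be the set of winners that it drops. The right-hand side of \eqref{eq:core} is the sum of the accepted rival bids, less the amounts bid for the add-ons that the retained winners give up. If no rival is accepted, this is at most zero. Otherwise the accepted rivals belong to a single team.

For team $0$ we have $0\in S$. The strongest constraint is $p_0\ge c$.

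For team $k\in[n]$ we have $k\in S$. By \eqref{eq:floor}, the best allocation with $S=\{k\}$ gives $p_k\ge K-V_k$, which is $x_k\le V_k$. Each further $j\in S\cap[n]$ adds at most $3+u_{kj}\le4$ to the right-hand side and adds $p_j\ge4$ to the left. Dropping buyer $0$ adds nothing to the right. So the remaining constraints of this team are implied.

For team $n+1$, suppose first that $0\notin S$, so that buyer $0$ gives up $B_0$. The best contribution of the three rivals for the pair $j<k$ is $2\eta|S\cap\{j,k\}|$, less $\eta\ip{\phi_j}{\phi_k}$ if both $j$ and $k$ are in $S$. The best total for the team is therefore
\[
(K-\tfrac\eta2)|S|-\eta\!\!\sum_{j<k\text{ in }S}\!\!\ip{\phi_j}{\phi_k}
=K|S|-\tfrac\eta2\|\phi(S)\|^2 .
\]
Subtracting $c$ for the add-on $B_0$ gives exactly \eqref{eq:X}. The constraints with $0\in S$ follow from these and $p_0\ge c$.
\end{proof}

To obtain more than $n+1$ winners, we add single-minded buyers of uncontested items. Call these buyers and buyer $0$ \emph{passive}. The core is the product of a region for $x$ and an interval $[v_i,b_i]$ for each passive buyer.

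We measure prices by the vector
\[
y=V-x\ge0,
\]
and write $\bar y$ for its expectation under the rule in a given auction. Three consequences of Lemma \ref{lem:core} will be used.

\emph{(F1)} Raising $\theta_j$ by $t$ raises $\bar y_j$ by at most $t\,\MID_w$. This is because $y_j=p_j-(K-V_j)$ and $V_j$ does not depend on $\theta_j$.

For the other two, let $G\ge0$ be the total premium of the passive buyers. Let $\Delta=\sum_{j\in[n]}(v_j-K+V_j)$, which is nonnegative and does not depend on $p$. Then $\Gamma(p)=\|y\|_1-\Delta+G$.

\emph{(F2)} Let $\dist(x)$ be the $\ell_1$ distance from $x$ to the set of coordinatewise maximal points of $X$. Under a $\delta$-optimal rule with $\delta\le1$,
\[
\E\dist(x)\le\delta\|\bar y\|_1 .
\]
Indeed, a bidder-optimal vector has $G=0$ and a maximal $x$. So the distance from $p$ to the bidder-optimal set is at least $\dist(x)+G$, while $\Gamma(p)\le\|y\|_1+G$.

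\emph{(F3)} Under a $\Lambda$-minimal rule, $\|\bar y\|_1\le\Lambda\|y^0\|_1$ whenever $y^0$ comes from a core vector. Indeed, $\|\bar y\|_1\le\E\Gamma(p)+\Delta\le\Lambda(\|y^0\|_1-\Delta)+\Delta$.

We will mostly take $\theta=2\rho\one_P$ for a set $P\subseteq[n]$. Then \eqref{eq:V} becomes
\begin{equation} \label{eq:VP}
V_k=\alpha_k+\rho|P|-\ip{\phi(P)}{\phi_k}+(1-\rho)\one_{\{k\in P\}}.
\end{equation}
The last term is the source of the lower bounds. A bid increase of only $2\rho$ changes $V$ by a constant vector, plus a vector in a fixed subspace of dimension at most $d$, plus almost a full unit in the bidder's own coordinate. Finally, we record the inequality
\begin{equation} \label{eq:young}
\sum_{j\in S}\ip{z}{\phi_j}\le\frac{\|z\|^2}{2\eta}+\frac\eta2\|\phi(S)\|^2,\qquad z\in\R^d.
\end{equation}

\subsection{Bidder-optimal rules and the MID} \label{sec:main}

\begin{theorem} \label{thm:main}
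There is an absolute constant $\gamma>0$ such that, for all $w\ge2$ and $0\le\delta\le1/2$, every $\delta$-optimal rule satisfies
\[
\MID_w\ge\gamma\min\{w^{1/5},\,1/\delta\}.
\]
In particular, every bidder-optimal rule satisfies $\MID_w\ge\gamma w^{1/5}$. The bounds hold even if attention is restricted to auctions with $O(w^2)$ buyers and $O(w^4)$ items in which winners submit at most two bids and losers are single-minded.
\end{theorem}

The proof takes five lemmas. The first shows that the maximal points of $X$ are described, up to a small error, by $d$ parameters.

\begin{lemma} \label{lem:structure}
Let $x\in X$, and for $\mu\in[0,1]^n$ put $Q(\mu)=\ip{x}{\mu}-\frac\eta2\|\phi(\mu)\|^2$.

\noindent(a) $Q(\mu)\le c+\eta d/8$ for all $\mu\in[0,1]^n$.

\noindent(b) If $x$ is maximal in $X$, there is $z^*\in\R^d$ such that
\[
\sum_{j}\bigl|x_j-\min\{V_j,\ip{z^*}{\phi_j}\}\bigr|\le c+\frac{\eta d}{8}+n\eta\sqrt d .
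\]
\end{lemma}
\begin{proof}
Let $\mu^*$ be a maximizer of $Q$ with the fewest fractional coordinates. It has at most $d$ of them. Otherwise some nonzero vector supported on these coordinates is in the kernel of $\phi(\cdot)$. Along that vector $Q$ is linear, hence constant by optimality, and we could move until another coordinate is integral.

Put $z^*=\eta\phi(\mu^*)$ and $g_j=x_j-\ip{z^*}{\phi_j}$, so that $g$ is the gradient of $Q$ at $\mu^*$. Then
\begin{equation} \label{eq:taylor}
Q(\mu)=Q(\mu^*)+\ip{g}{\mu-\mu^*}-\tfrac\eta2\|\phi(\mu-\mu^*)\|^2 .
\end{equation}
Draw $S$ by including each $j$ independently with probability $\mu_j^*$. Then $\E\|\phi(\one_S-\mu^*)\|^2=\sum_j\mu_j^*(1-\mu_j^*)\le d/4$. Since $Q(\one_S)\le c$ by \eqref{eq:X}, taking expectations in \eqref{eq:taylor} gives $Q(\mu^*)\le c+\eta d/8$. This proves (a).

By optimality, $\mu^*$ maximizes $\ip{g}{\mu}$ over the cube. Hence
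\begin{equation} \label{eq:excess}
\sum_j g_j^+=\ip{g}{\mu^*}=Q(\mu^*)-\tfrac\eta2\|\phi(\mu^*)\|^2\le c+\tfrac{\eta d}8 .
\end{equation}
Now let $x$ be maximal, and suppose $x_j<V_j$. Then $Q(\one_S)=c$ for some $S\ni j$. The linear term of \eqref{eq:taylor} is nonpositive, so part (a) gives $\|\phi(S)-\phi(\mu^*)\|\le\sqrt d/2$. Also $Q(\one_{S\setminus\{j\}})\le c=Q(\one_S)$, which gives
\[
x_j\ge\eta\ip{\phi(S)}{\phi_j}-\tfrac\eta2\ge\ip{z^*}{\phi_j}-\eta\sqrt d .
\]
Thus for every $j$, whether or not $x_j<V_j$,
\[
-\eta\sqrt d\le x_j-\min\{V_j,\ip{z^*}{\phi_j}\}\le g_j^+ .
\]
Summing and using \eqref{eq:excess} proves (b).
\end{proof}

We now fix the parameters. Let $\kappa=2^{-10}$, let $r\ge2^{10}$ be a power of two, and set
\begin{gather*}
n=r^5,\qquad d=r^2-1,\qquad \rho=5/r,\\
\eta=\kappa/r,\qquad c=\kappa n,\qquad N=\kappa r^2 .
\end{gather*}
The bound in Lemma \ref{lem:structure}(b) is then at most $3\kappa n$. Also, $N$ is an integer and $N^2=\eta c$. The vectors $\phi_j$ come from a dual BCH code, a standard source of four-wise independent signs \cite{ABI86}.

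\begin{lemma} \label{lem:frame}
There are unit vectors $\phi_1,\dots,\phi_n\in\R^d$ with $|\ip{\phi_j}{\phi_k}|\le\rho$ for $j\ne k$ and with the following property. Every vector $\zeta$ in the subspace $U=\{(\ip{z}{\phi_j})_{j\in[n]}:z\in\R^d\}$ has at least $n/12$ nonnegative coordinates and satisfies
\[
\frac{\|\zeta\|}{\sqrt n}\le\frac4n\sum_j\zeta_j^+ .
\]
\end{lemma}
\begin{proof}
Let $q=r^2$, let $\chi:\F_q\to\{\pm1\}$ be a nontrivial additive character, and let $R\subset\F_q$ have $r$ elements. Index the vectors by $(a_1,a_2,a_3)\in\F_q\times\F_q\times R$ and their coordinates by $\xi\in\F_q\setminus\{0\}$. The entries are
\[
\chi(a_1\xi+a_2\xi^3+a_3\xi^5)/\sqrt d .
\]
Weil's bound \cite[Thm.~5.38]{LN97} states that $|\sum_{\xi\in\F_q}\chi(F(\xi))|\le(\deg F-1)\sqrt q$ for a polynomial $F$ of degree coprime to $q$. So distinct vectors have inner product at most $(4r+1)/d\le\rho$ in absolute value.

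If $\xi_1,\dots,\xi_4\in\F_q$ are distinct and sum to zero, then
\[
\textstyle\sum_i\xi_i^3=(\xi_1+\xi_2)(\xi_1+\xi_3)(\xi_2+\xi_3)\ne0 .
\]
Taking $\xi_4=0$ covers three nonzero elements, and one or two distinct nonzero elements cannot sum to zero. So the product of between one and four distinct coordinates averages to zero over $(a_1,a_2)$. That is, the coordinates of a uniformly chosen $\phi_J$ have four-wise independent uniform signs.

Let $\zeta\in U$ and $s=\|\zeta\|/\sqrt n$; we may assume $s>0$. Then $\E\zeta_J=0$, $\E\zeta_J^2=s^2$, and $\E\zeta_J^4\le3s^4$. H\"older's inequality gives $\E|\zeta_J|\ge s/\sqrt3$, so $\E\zeta_J^+\ge s/\sqrt{12}\ge s/4$. By the Cauchy--Schwarz inequality, $\Pr(\zeta_J\ge0)\ge(\E\zeta_J^+)^2/s^2\ge1/12$.
\end{proof}

A \emph{state} is a triple $(P,h,z)$ with $P\subseteq[n]$, $h\in\R$, and $z\in\R^d$. It denotes the auction with
\[
\theta=2\rho\one_P,\qquad\alpha_k=h-\rho|P|+\ip{z+\phi(P)}{\phi_k}.
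\]
By \eqref{eq:VP}, in this auction
\begin{equation} \label{eq:state}
V_k=h+\ip{z}{\phi_k}+(1-\rho)\one_{\{k\in P\}}.
\end{equation}
For $j\notin P$, the two states
\begin{equation} \label{eq:pair}
(P,h,z)\quad\text{and}\quad(P\cup\{j\},\,h+\rho,\,z-\phi_j)
\end{equation}
have the same $\alpha$. They differ only in that the winning bid of buyer $j$ is higher by $2\rho$ in the second.

For the next three lemmas, fix $w\ge n+1$ and a $\delta$-optimal rule with $\delta\le1/2$ and $L=\MID_w<\infty$. All auctions are padded to have $w$ winners. We first use a bid change of constant size to bound the prices.

\begin{lemma} \label{lem:bounded}
In every state with $0\le h\le1$ and $\|z\|\le N$, we have $0\le\bar y_j\le3L$ for all $j$.
\end{lemma}
\begin{proof}
By \eqref{eq:state}, $V_k\le2+\ip{z}{\phi_k}$ for all $k$. Lower $\theta_j$ to $-2$. By \eqref{eq:V}, each $V_k$ with $k\ne j$ falls by at least $2$. Since $\|z\|^2/(2\eta)\le c/2\le c-2$, inequality \eqref{eq:young} shows that the new vector $V$ satisfies \eqref{eq:X}. It is therefore the only maximal point of the new set $X$, so $\dist(x)=\|y\|_1$. By (F2), $\bar y=0$ in the new auction. Restoring $\theta_j$ raises it by at most $3$. So (F1) gives $L\ge0$ and $\bar y_j\le3L$.
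\end{proof}

Now draw a random state with independent components, as follows.
\begin{itemize}
\item $P$ is a uniformly random subset of $[n]$. Put $\sigma_j=1$ if $j\in P$ and $\sigma_j=-1$ otherwise.
\item $h$ is uniform on the multiples of $\rho$ in $[0,1]$.
\item $z=(Z_1,\dots,Z_d)/\sqrt d$, where the $Z_i$ are independent integers, $\Pr(Z_i=k)$ is proportional to $\psi(k)^2$, and $\psi(k)=(N-|k|)^+$.
\end{itemize}
This distribution has finite support, and Lemma \ref{lem:bounded} applies throughout the support. Define
\[
T=\E\Bigl[\frac1n\sum_j\sigma_j\bar y_j\Bigr],
\]
the average correlation between a buyer's bit and her value of $\bar y_j$. We bound $T$ from both sides.

\begin{lemma} \label{lem:upper}
$T\le2700\,L/r$.
\end{lemma}
\begin{proof}
Fix $j$. Let $\nu$ be the law of $(h,z)$, let $\nu'$ be the law of $(h+\rho,z-\phi_j)$, and let $\tau$ be their total variation distance.

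The shift of $h$ contributes at most $\rho$ to $\tau$. The shift of $z$ changes each $Z_i$ by $\pm1$. We have
\[
\sum_k\psi(k)^2\ge\tfrac23N^3,\qquad\sum_k(\psi(k+1)-\psi(k))^2=2N .
\]
So the Hellinger affinity $\sum_k\psi(k)\psi(k+1)/\sum_k\psi(k)^2$ of $Z_i$ and its shift is at least $1-3/(2N^2)$. Affinities multiply over independent coordinates, and two laws with affinity $a$ are at total variation distance at most $\sqrt{1-a^2}$. Hence
\[
\tau\le\rho+\frac{\sqrt{3d}}{N}\le\rho+\frac{\sqrt3}{\kappa r}.
\]

Fix $P\not\ni j$, and let $P^+=P\cup\{j\}$. The function $\bar y_j(P^+,\cdot)$ is nonnegative everywhere and at most $3L$ on the support of $\nu$. Using this, and then (F1) for the pair \eqref{eq:pair},
\begin{align*}
\E_\nu\,\bar y_j(P^+,\cdot)&\le\E_{\nu'}\,\bar y_j(P^+,\cdot)+3L\tau\\
&\le\E_\nu\,\bar y_j(P,\cdot)+2\rho L+3L\tau .
\end{align*}
Averaging over $P$ and $j$ gives $T\le(2\rho+3\tau)L/2\le2700L/r$.
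\end{proof}

\begin{lemma} \label{lem:lower}
$T\ge\frac1{40}-3\delta L-L/r$.
\end{lemma}
\begin{proof}
Let $U'$ be the span of $U$ and the all-ones vector, and define
\[
D(\sigma)=\max\Bigl\{-\sum_j\sigma_jt_j^+:\ t\in U',\ \|t\|\le1\Bigr\}\ge0 .
\]
The contraction lemma \cite[Lemma~26.9]{SSBD14} states that
\[
\E\sup_{t}\sum_j\sigma_j\varphi(t_j)\le\E\sup_t\sum_j\sigma_jt_j
\]
when $t$ ranges over a bounded subset of $\R^n$, $\varphi$ is $1$-Lipschitz, and the $\sigma_j$ are independent uniform signs. So $\E D$ is at most the expected length of the projection of $\sigma$ onto $U'$, and
\begin{equation} \label{eq:D}
\E D\le\sqrt{d+1}=r .
\end{equation}

Fix a state in the support and any $x\in X$. Put $\varepsilon=3\kappa+\dist(x)/n$. Apply Lemma \ref{lem:structure}(b) to a maximal point nearest to $x$; one exists because the maximal points form a finite union of faces of $X$. Let $\zeta_j=\ip{z-z^*}{\phi_j}$. By \eqref{eq:state}, the vector with coordinates
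\[
\hat y_j=(V_j-\ip{z^*}{\phi_j})^+=\bigl(h+\zeta_j+(1-\rho)\one_{\{j\in P\}}\bigr)^+
\]
satisfies $\|y-\hat y\|_1\le\varepsilon n$.

Let $a_j^0=(h+\zeta_j)^+$ and $a_j^1=(h+1-\rho+\zeta_j)^+$. For either value of $\sigma_j$,
\begin{equation} \label{eq:split}
\sigma_j\hat y_j=\tfrac12(a_j^1-a_j^0)+\tfrac12\sigma_j(a_j^1+a_j^0).
\end{equation}
The difference $a_j^1-a_j^0$ is nonnegative, and it equals $1-\rho\ge3/4$ when $\zeta_j\ge0$. By Lemma \ref{lem:frame}, the first terms in \eqref{eq:split} sum to at least $n/32$.

The vectors $a^0$ and $a^1$ are positive parts of vectors in $U'$ of length at most $2\sqrt n+\|\zeta\|$. By homogeneity, the second terms in \eqref{eq:split} sum to at least $-D(\sigma)(2\sqrt n+\|\zeta\|)$. Moreover $\zeta_j^+\le\hat y_j$, so Lemma \ref{lem:frame} gives $\|\zeta\|/\sqrt n\le4\|y\|_1/n+4\varepsilon$. Altogether, for every $x\in X$,
\[
\frac1n\sum_j\sigma_jy_j\ge\frac1{32}-\varepsilon-\frac{D(\sigma)}{\sqrt n}\Bigl(2+\frac{4\|y\|_1}{n}+4\varepsilon\Bigr).
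\]

Take the expectation under the rule, with the state fixed. Lemma \ref{lem:bounded} and (F2) give $\|\bar y\|_1/n\le3L$ and $\E\varepsilon\le3\kappa+3\delta L$. So the last parenthesis has expectation at most $3+18L$. Averaging over the state and using \eqref{eq:D},
\[
T\ge\tfrac1{32}-3\kappa-3\delta L-(3+18L)r^{-3/2}.
\]
Since $r\ge2^{10}$, we have $3r^{-3/2}\le\kappa$ and $18r^{-3/2}\le1/r$. Finally, $\frac1{32}-4\kappa>\frac1{40}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose $w>2^{50}$, and let $r$ be the largest power of two with $r^5<w$. Then $r\ge2^{10}$ and $r\ge w^{1/5}/2$. If $\MID_w$ is finite, Lemmas \ref{lem:upper} and \ref{lem:lower} give
\[
\MID_w\ge\frac1{40\,(3\delta+2701/r)},
\]
which is a bound of the required form.

For $w\le2^{50}$ it is enough, after decreasing $\gamma$, to show $\MID_w\ge1/2$. This is the argument of \cite{AH12}. Let two buyers bid $2$ each for distinct items, let a third bid $2$ for the pair, and pad with uncontested buyers. One of the first two pays at least $1$ in expectation. If she lowers her bid to a small $\epsilon>0$, she still wins and pays at most $\epsilon$.
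\end{proof}

\subsection{Approximately minimum premiums and the MID} \label{sec:mrc}
A designer could give up bidder optimality and ask only for a total premium within a moderate factor of that of the minimum revenue core. The next result shows that this also forces a large MID.

\begin{theorem} \label{thm:tradeoff}
There is an absolute constant $\gamma'>0$ such that, for all $w\ge2$ and $\Lambda,L\ge1$, a $\Lambda$-minimal rule with $\MID_w\le L$ satisfies
\[
\Lambda L^2\ge\gamma'\,w/\ln w .
\]
This holds under the same restriction on the auctions as in Theorem \ref{thm:main}.
\end{theorem}

In particular, a constant $\Lambda$ forces a MID of $\Omega(\sqrt{w/\log w})$, and a MID of at most one forces $\Lambda=\Omega(w/\log w)$.

We use the add-on market with new parameters:
\begin{gather*}
n=w-1,\qquad\rho=\frac1{100L},\qquad d=\lceil8\rho^{-2}\ln w\rceil,\\
m=m_0d,\quad c=m/100,\quad\eta=800,\quad\alpha_j=-\rho m .
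\end{gather*}
Here $m_0\ge5000$ is an absolute integer constant, fixed in the next proof. Note that $m=O(L^2\ln w)$. If $m>n/2$ the theorem is immediate, so assume $m\le n/2$.

Call a set $P\subseteq[n]$ of size $m$ \emph{good} if $\|\phi(P)\|\le3\sqrt m$ and, for every $z\in\R^d$, at least $m/4$ of the $j\in P$ satisfy $\ip{z}{\phi_j}\ge0$.

\begin{lemma} \label{lem:good}
There are unit vectors $\phi_1,\dots,\phi_n\in\R^d$, with $|\ip{\phi_j}{\phi_k}|\le\rho$ for $j\ne k$, for which at least half of the sets of size $m$ are good.
\end{lemma}
\begin{proof}
Draw the vectors independently and uniformly from $\{\pm1/\sqrt d\}^d$. By Hoeffding's inequality, the bound on inner products fails with probability at most $n^2e^{-d\rho^2/2}\le1/4$.

Fix $P$. Since $\E\|\phi(P)\|^2=m$, the first condition for being good fails with probability at most $1/9$. Each set $\{\phi:\ip{z}{\phi}\ge0\}$ has probability at least $1/2$, and these sets form a class of VC dimension at most $d$. By the uniform convergence theorem \cite[Thm.~6.8]{SSBD14}, there is an absolute $m_0$ such that $m_0d$ samples estimate all the probabilities in such a class to within $1/4$, except with probability $1/9$. So $P$ is good with probability at least $7/9$.

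Count the fraction of good sets as zero when the bound on inner products fails. Its expectation is at least $7/9-1/4>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
Write $\bar y^P$ for $\bar y$ in the auction with $\theta=2\rho\one_P$. Let $P$ be good. By linear programming duality,
\[
\max_{\substack{\mu\in[0,1]^P\\ \phi(\mu)=0}}\ \sum_{j\in P}\mu_j
=\min_{z\in\R^d}\sum_{j\in P}\bigl(1+\ip{z}{\phi_j}\bigr)^+\ge\frac m4 .
\]
For an optimal $\mu$, extended by zero outside $P$, equation \eqref{eq:VP} gives $\ip{V}{\mu}\ge(1-\rho)m/4\ge m/5$. Lemma \ref{lem:structure}(a) gives $\ip{x}{\mu}\le c+100d\le3m/100$ for all $x\in X$. Since $y(P)\ge\ip{V-x}{\mu}$,
\begin{equation} \label{eq:top}
\sum_{j\in P}\bar y_j^P\ge m/6 .
\end{equation}

Next let $P'$ be obtained by removing one element from a good set, and consider the auction with $\theta=2\rho\one_{P'}$. The vector $z=-\phi(P')$ satisfies $\|z\|^2\le16m=2\eta c$. By \eqref{eq:VP}, the vector $x=V-\one_{P'}$ satisfies $x_j\le\ip{z}{\phi_j}$ for all $j$, so $x\in X$ by \eqref{eq:young}. By \eqref{eq:floor}, the corresponding prices are at most $H$, so they do not exceed the winning bids. Thus $y^0=\one_{P'}$ comes from a core vector, and (F3) gives
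\begin{equation} \label{eq:bottom}
\|\bar y^{P'}\|_1\le\Lambda m .
\end{equation}

Choose $P$ uniformly among the sets of size $m$, choose $j$ uniformly in $P$, and let $P'=P\setminus\{j\}$. Given $P'$, the index $j$ is uniform on at least $n/2$ values. Let $I$ be the indicator that $P$ is good. By \eqref{eq:top}, (F1), and \eqref{eq:bottom},
\[
\frac1{12}\le\E[I\bar y_j^P]\le2\rho L+\E[I\bar y_j^{P'}]\le\frac1{50}+\frac{2\Lambda m}{n}.
\]
Hence $\Lambda\ge n/(32m)$, which proves the theorem.
\end{proof}

\section{Upper Bounds on the MID} \label{sec:upper}
Three simple rules limit how far the lower bounds can be improved. Each is based on a known construction.
\begin{itemize}
\item
The \emph{random weights rule} draws independent exponential weights $\omega_i$ of mean one and minimizes $\sum_i\omega_ip_i$ over the core. Its expectation is a one-sided analogue of the Steiner point of a convex body (see \cite{BL00}).
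\item
The \emph{threshold rule}, adapted from the rule of that name for exchanges \cite{PKE01}, charges $p_i=\min\{b_i,v_i+\lambda\}$ with the least $\lambda\ge0$ for which $p$ is in the core.
\item
The \emph{leximin rule} \cite{Cheng23} is computed by progressive filling \cite{BG92}. All discounts rise from zero at unit rate, and each stops when a constraint of \eqref{eq:Pi} containing it becomes tight.
\end{itemize}

\begin{prop} \label{prop:upper}
(a) The random weights rule is bidder-optimal and has $\MID_w\le w-1$.

\noindent(b) The threshold rule has $\MID_w\le1$ and is $w$-minimal on auctions with $w$ winners.

\noindent(c) The leximin rule is bidder-optimal. On auctions in which all buyers are single-minded, it has $\MID_w\le1-1/w$.
\end{prop}
\begin{proof}
Let winner $i$ raise her winning bid by $t$, and use primes for the new auction. Then $f'(Y)=f(Y)$ if $Y$ accepts that bid, and $f'(Y)=f(Y)+t$ otherwise. In particular, every constraint containing $\pi_i$ is relaxed by $t$. It follows from \eqref{eq:Pi} that
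\begin{equation} \label{eq:compare}
\Pi+t\one_{\{i\}}\subseteq\Pi',\qquad
\pi\in\Pi'\Rightarrow(\pi-t\one)^+\in\Pi .
\end{equation}

(a) The weights are positive, so the prices are bidder-optimal. Let $F(\omega)=\max_{\pi\in\Pi}\ip{\omega}{\pi}$, and define $F'$ likewise from $\Pi'$. The chosen discount vector is almost surely the gradient of $F$ at $\omega$. Integration by parts in $\omega_i$ gives
\[
\E\pi_i=\E F(\omega)-\E F(\omega^0),
\]
where $\omega^0$ is $\omega$ with coordinate $i$ set to zero. By \eqref{eq:compare}, $F'(\omega)\ge F(\omega)+t\omega_i$ and $F'(\omega^0)\le F(\omega^0)+t\sum_{j\ne i}\omega_j$. Hence $\E\pi_i'-\E\pi_i\ge t-(w-1)t$, and the expected price rises by at most $(w-1)t$.

(b) The discounts are $(b-v-\lambda\one)^+$. Each coordinate of $b-v$ rises by at most $t$, and $\Pi\subseteq\Pi'$. Since $\Pi'$ is downward closed in the nonnegative orthant, $\lambda'\le\lambda+t$. As $v_i'=v_i$, we get $p_i'\le p_i+t$.

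For any core vector $\tilde p$, the value $\max_j(\tilde p_j-v_j)$ is a feasible choice of $\lambda$. Thus $\Gamma(p)\le w\lambda\le w\Gamma(\tilde p)$.

(c) Every discount ends in a tight constraint, so the prices are bidder-optimal. If buyer $i$ is single-minded, the constraints not containing $\pi_i$ are unchanged. The old and new filling processes therefore agree until the time at which buyer $i$ stops in the old one. At that time each new constraint containing $\pi_i$ has slack at least $t$, and the slack is used up at rate at most $w$. So $\pi_i'\ge\pi_i+t/w$, and the price rises by at most $(1-1/w)t$.
\end{proof}

By part (a) and Theorem \ref{thm:main}, the least worst-case MID of a randomized bidder-optimal rule is $w^{\Theta(1)}$. By part (b), Theorem \ref{thm:tradeoff} is tight at $L=1$ up to a factor $O(\log w)$. Part (c) matches the lower bound of \cite{AH12} exactly.

\section{Conclusions and Future Work} \label{sec:conclusions}
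With one bid per buyer, bidder optimality costs nothing in worst-case MID. With two bids per buyer it forces the worst-case MID to grow polynomially in the number of winners, even when prices are randomized. A designer who wants prices never to rise faster than bids must then give up bidder optimality, and must sometimes charge a total premium that exceeds the minimum by a nearly linear factor.

The best growth exponent for randomized bidder-optimal rules lies between $1/5$ and $1$, and we have not determined it. We also do not know whether the tradeoff in Theorem \ref{thm:tradeoff} is nearly tight for large $L$. Our lower bounds are asymptotic and their constants are small, so they do not show that the MID is large in auctions of the size used in practice. It would be useful to identify restrictions on bundles, such as contiguity of spectrum blocks, under which some bidder-optimal rule has bounded MID.

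\end{document}
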